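# An Exact Noise Threshold for Achieving Equilibrium in Repeated Games with Private Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Bayesian agents that optimize exactly, and whose priors do not depend on anyone's rewards, can be guaranteed to learn Nash equilibrium from noisy private observations. The setting is a finite repeated game with any number of agents, that is, an interactive POMDP with one physical state. Observations are independent given the actions, have full support and statistically identify the others' actions; observations carrying identical evidence are merged. The answer is a system of entropy inequalities. A single profile of priors makes all best responses learn equilibrium, almost surely and in time average, for all discount factors and almost every game that satisfies the inequalities. In almost every other game no deterministic strategies do so, which rules out all best responses when discount factors are below $1/2$. For $n$ agents who see each other's binary actions with independent errors of probability $\delta\in(0,1/2)$, almost all games are learnable exactly when the binary entropy of $\delta$ is at least $1/n$ bit. For two agents the threshold is about 11%.

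## 1. Introduction

Doshi and Gmytrasiewicz [2] asked whether agents that learn and optimize in an interactive POMDP (I-POMDP) [5] will reach equilibrium. Extending the approach of Kalai and Lehrer [14], they derived convergence from a truth compatibility condition on the priors. They then argued that the condition is hard to meet, because prediction conflicts with optimization.

A particularly strong form of this conflict is due to Foster and Young [3]. Suppose that actions are observed perfectly and beliefs depend only on observed play. Then in almost every game near matching pennies, exact optimizers fail to learn to predict each other. Equilibrium requires randomization, and an optimizer with generic rewards is not indifferent enough to randomize.

Partial observability changes this argument. An action that is a deterministic function of private observations may look random to everyone else. However, observations supply entropy at a limited rate, and each action leaks some of it. Moreover, an optimizer will condition on its observations only if its beliefs give it a reason to.

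We find exactly when these obstacles can be overcome in repeated games whose observation functions satisfy assumptions (S1)–(S3) below. The criterion is the *noise condition* of Section 3.1. Theorem 1 constructs one profile of priors under which every profile of best responses learns equilibrium in time average, in almost every game that meets the condition. Theorem 2 shows that in almost every other game no deterministic strategies do so. For discount factors below $1/2$ this covers all best responses. The conflict between prediction and optimization therefore survives a small amount of noise and disappears above an explicit level.

In prior work, Jordan [12] and Nachbar [16] gave other impossibility results under perfect monitoring. The positive results that we know for broad classes of games relax some part of the problem. Foster and Young [4] and Noguchi [17] use smoothed approximate optimization. Leike et al. [15] and Wyeth et al. [19] treat countably many computable games and break ties with a shared noncomputable oracle. Harsanyi's purification [8] perturbs the rewards. Here optimization is exact, rewards are constant over time and range over a continuum, and Theorem 1 holds however ties are broken.

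Entropy as a constraint on mixed play was studied by Gossner and Vieille [7], Gossner and Tomala [6], Hubáček et al. [10], and Valizadeh and Gohari [18], who use random hashing and allow leakage. In those papers the use of randomness is prescribed, and need not be a unique best response to Bayesian beliefs. We borrow the hashing idea, and implement it with Cauchy projections [11]. Our inequalities resemble the cut conditions for relay networks [1]. Randomizing best replies by perturbing forecasts is familiar from calibrated learning [13].

## 2. Interactive POMDPs with One Physical State

The agents are $N=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ has a finite set $A_i$ of at least two actions, a finite observation set $\Omega_i$, a reward function $R_i:A\to[0,1]$ on $A=\prod_jA_j$, and a discount factor $\gamma_i\in[0,1)$.

In each period the agents choose a profile $a$ simultaneously. They then receive independent observations $\omega_i\sim O_i(\cdot|a)$. Agent $i$ knows the observation functions, $R_i$ and $\gamma_i$. Its only information about play is its history $h_i^t=(a_i^s,\omega_i^s)_{s\le t}$.

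We extend $O_i$ and $R_i$ linearly to random actions, and write $O_U=\prod_{i\in U}O_i$ for $U\subseteq N$. Norms are $\ell_1$ and logarithms are natural. "Almost every game" refers to Lebesgue measure on $R=(R_i)_i\in[0,1]^{N\times A}$. We assume the following for all $i$ and $a_i$.

- **(S1) Full support.** The smallest entry $O_*$ of the observation functions is positive.
- **(S2) Identification.** The vectors $O_i(\cdot|a_i,b)$, $b\in A_{-i}$, are linearly independent.
- **(S3) No duplicates.** No two of the vectors $O_i(\omega|a_i,\cdot)$, $\omega\in\Omega_i$, are proportional.

Assumption (S3) is a normalization. Proportional observations give the same posterior, so the distinction between them is a private coin toss, which an agent with a unique best action ignores. Such observations should be merged before entropies are computed. Nothing below changes if $\Omega_i$ then depends on $a_i$.

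For $x,y\in\Delta(A_{-i})$, let $d_i(x,y)$ be the Kullback–Leibler divergence of $O_i(\cdot|a_i,x)$ from $O_i(\cdot|a_i,y)$, where $a_i$ is the current action. By (S1), (S2) and Pinsker's inequality, there is $\kappa>0$ with

$$\kappa\|x-y\|^2\le d_i(x,y)\le \|x-y\|/O_*. \tag{1}$$

By (S2), each agent $j$ also has unbiased estimators of the action profile. These are functions $\chi_j^a$ on $A_j\times\Omega_j$ such that

$$\sum_{\omega}O_j(\omega|a')\,\chi_j^a(a'_j,\omega)=\mathbf 1[a'=a]\qquad(a,a'\in A). \tag{2}$$

### 2.1 Beliefs

A strategy maps histories to $\Delta(A_i)$. A *prior* of agent $i$ is a distribution over the strategy profiles of the others. As in [2], it may correlate their strategies. By (S1), Bayes' rule applies at every history.

The *forecast* $\beta_i^t\in\Delta(A_{-i})$ is the law of $a_{-i}^t$ given $h_i^{t-1}$ under the prior. The *true forecast* $\mu_i^t$ is the same conditional law under the strategies actually used.

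### 2.2 Policies

Let $Q_i(h,a_i)$ be the largest expected discounted reward, under $i$'s posterior at $h$, among continuation strategies that begin with $a_i$. A *best response* uses only maximizers of $Q_i(h,\cdot)$ at every history $h$. A deterministic best response always exists. We reserve the term *best reply* to $x\in\Delta(A_{-i})$ for a maximizer of the one-period reward $R_i(\cdot,x)$.

### 2.3 Background: Regular Games

Let $NE(R)$ be the set of mixed Nash equilibria of the one-period game.

**Lemma 1 (Harsanyi [9]).** *For almost every $R$, the set $NE(R)$ is finite, and the following hold for every $p\in NE(R)$ and every $i$.*

1. *The best replies to $p_{-i}$ are exactly the actions in $\operatorname{supp}p_i$.*
2. *For $a^0\in\operatorname{supp}p_i$, the map $q\mapsto\big(R_i(a,q)-R_i(a^0,q)\big)_{a\in\operatorname{supp}p_i\setminus\{a^0\}}$ on $\prod_{j\ne i}\Delta(\operatorname{supp}p_j)$ has a surjective derivative at $p_{-i}$.*

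Part 2 says that agent $i$'s rows in Harsanyi's nonsingular Jacobian are independent. We call such $R$ *regular*.

## 3. Achieving Equilibrium

### 3.1 The Noise Condition

**Definition 1 (Learning Equilibrium).** *The agents learn equilibrium along a play if $\frac1T\sum_{t\le T}e^t\to0$, where*

$$e^t=\min_{p\in NE(R)}\sum_i\big(\|\beta_i^t-p_{-i}\|+\|\mu_i^t-p_{-i}\|\big).$$

Thus, outside a set of periods of density zero, forecasts become accurate and agree with a Nash equilibrium.

For a profile $p$ of independent mixed actions and a nonempty $U\subseteq N$, define the conditional entropy

$$H_U(p)=H(\omega_U\mid a_U),\qquad a\sim p,\quad \omega\sim O_N(\cdot|a).$$

We write $H_i$ for $H_{\{i\}}$.

**Condition 1 (Noise Condition).** *There is a finitely supported distribution $\lambda$ on $NE(R)$ such that*

$$\sum_p\lambda(p)H_U(p)\ \ge\ \sum_p\lambda(p)H_i(p)\qquad\text{whenever }i\in U\subseteq N.$$

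Let $\mathcal E$ be the set of games that satisfy it. This set is closed, because $2^n$ atoms suffice by Carathéodory's theorem and $NE$ has a closed graph. It contains every game with a pure equilibrium.

For two agents, $H_N-H_1=H(\omega_2|a)-I(a_2;\omega_1|a_1)$. The condition then says that, on average, the noise in each agent's observation covers the information that its action reveals to the other.

**Theorem 1 (Sufficiency).** *Assume (S1)–(S3). There are priors, depending only on the observation functions, with the following property. For almost every $R\in\mathcal E$, all discount factors in $[0,1)$ and all best responses, the agents learn equilibrium with probability one.*

**Example.** Let every agent have two actions and see each other agent's action flipped independently with probability $\delta\in(0,1/2)$. Then (S1)–(S3) hold. In this example we measure entropy in bits and write $\mathsf h$ for the binary entropy of $\delta$.

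Let $I_u(k)$ be the mutual information between $a_k$ and $u$ noisy copies of it. Then

$$H_U=|U|(n-1)\mathsf h+\sum_{k\notin U}I_{|U|}(k).$$

Since $I_u\ge I_1$ and $I_1\le1-\mathsf h$, we get

$$H_U-H_i\ge(|U|-1)(n\mathsf h-1),$$

with equality when $U=N$ and $p$ is uniform. So every game lies in $\mathcal E$ if $\mathsf h\ge1/n$.

Now suppose that each $i<n$ wants to match $i+1$, while $n$ wants to differ from $1$, as in [12]. The only equilibrium is uniform. If $\mathsf h<1/n$, this game and a neighborhood of it lie outside $\mathcal E$. The threshold is $\delta\approx0.110$ for two agents and $\delta\approx0.061$ for three.

We prove Theorem 1 in four steps. We construct deterministic play that looks like equilibrium, make it strictly optimal, remove the dependence of the priors on $R$, and finally allow patient agents.

### 3.2 Deterministic Play That Looks Mixed

Fix a regular $R\in\mathcal E$, a distribution $\lambda$ as in Condition 1, and $\epsilon>0$. Put $\bar H_U=\sum_p\lambda(p)H_U(p)$. Choose a sequence $p^1,p^2,\dots$ in $\operatorname{supp}\lambda$ by always taking the equilibrium furthest behind its share. Then, for some constant $B_0$,

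$$\Big|\sum_{s\le t}\big(H_U(p^s)-\bar H_U\big)\Big|\le B_0\qquad\text{for all }t,U.$$

For each $i$ and $p\in\operatorname{supp}\lambda$, choose a fully mixed product distribution on $A_{-i}$, within $\epsilon/2$ of $p_{-i}$, at which both conclusions of Lemma 1 still hold. To obtain it, give the unused actions a small positive probability. Then use the implicit function theorem to restore $i$'s indifference by adjusting the probabilities of the used actions. Let $q^t$ be the distribution chosen for $p^t$, suppressing its dependence on $i$.

For a history $h$ of agent $i$ of length $t-1$, let $v(h)\in\Delta(A^{t-1})$ be its posterior on the past action profiles when the others play $q^1,q^2,\dots$ independently. This is a product over periods. By (S3), different pairs $(a_i^s,\omega_i^s)$ give different factors.

Draw independent standard Cauchy variables $g_i^t(z)$ for all $i$, $t$ and $z\in A^{t-1}$, and set

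$$\xi_i(h)=\sum_zg_i^t(z)\,v(h)(z).$$

A convex combination of independent standard Cauchy variables is again standard Cauchy. Cut the real line into intervals indexed by $a\in\operatorname{supp}p_i^t$, of Cauchy measure $p_i^t(a)$. Define $f_i(h)$ to be the index of the interval containing $\xi_i(h)$.

Given $g$, the strategies $f_i$ are deterministic. Over the draw of $g$, the action $f_i(h)$ has law $p_i^t$.

**Lemma 2.** *For every $\zeta>0$ there is $D$, independent of $t$, with the following property. If histories $h,h'$ of length $t-1$ differ in at least $D$ periods, then the law of $f_i(h')$ given $f_i(h)$ is within $\zeta$ of $p_i^t$.*

*Proof.* Only finitely many different factors occur in $v$. So distinct factors have Bhattacharyya coefficient at most some $\rho<1$. This coefficient is multiplicative, which gives $\sum_z\min\{v(h)(z),v(h')(z)\}\le\rho^D$.

Let $E=\{z:v(h)(z)>v(h')(z)\}$. Delete the terms outside $E$ from $\xi_i(h)$, and the terms in $E$ from $\xi_i(h')$. Each deleted part is Cauchy with scale at most $\rho^D$. The remaining parts are independent Cauchy variables with scales in $[1-\rho^D,1]$. Hence $(\xi_i(h),\xi_i(h'))$ approaches an independent standard pair in law, uniformly as $D\to\infty$. Only finitely many partitions into intervals are used, so the claim follows. □

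**Proposition 1 (Purification).** *There are $m$ and a value of $g$, with no $\xi_i(h)$ at an endpoint of an interval, such that play under $f$ satisfies*

$$\frac1m\sum_{t\le m}\sum_iE\|\mu_i^t-p^t_{-i}\|\le\epsilon. \tag{3}$$

*Proof.* Fix $i$, $\zeta$ and the corresponding $D$. Let $P_g$ be the law of play given $g$. Expectations in this proof also average over $g$. Let $\mathcal F_t$ be generated by the joint history up to $t$ and all $g_j^s$ with $s\le t$. For $U\ni i$, put $L_U(t)=-\log P_g(h_U^t)$. We show that $L_i$ grows at nearly the rate $\bar H_i$.

*One period.* We have

$$L_U(t+1)-L_U(t)=-\log\sum_{h'}P_g(h'|h_U^t)\,O_U\big(\omega_U^{t+1}|f(h')\big),$$

where $h'$ ranges over joint histories that extend $h_U^t$. This increment lies in $[0,B]$, where $B=n\log(1/O_*)$.

For $j\notin U$, let $\nu_{U,j}$ be the $P_g(\cdot|h_U^t)$-probability that $h'_j$ differs from the realized $h_j^t$ in fewer than $D$ periods. Put $\nu_U=\sum_{j\notin U}\nu_{U,j}$.

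Condition on $\mathcal F_t$, $a^{t+1}$ and $\omega^{t+1}$. Apart from histories of total weight at most $\nu_U$, Lemma 2 shows that $f_{-U}(h')$ has a law within $n\zeta$ of $p_{-U}^{t+1}$. So the sum inside the logarithm has conditional mean at most

$$O_U(\omega_U^{t+1}|a_U^{t+1},p_{-U}^{t+1})+n\zeta+\nu_U.$$

Given $\mathcal F_t$, the profile $a^{t+1}$ has law $p^{t+1}$. Jensen's inequality therefore yields

$$E[L_U(t+1)-L_U(t)\mid\mathcal F_t]\ge H_U(p^{t+1})-e^B(n\zeta+\nu_U). \tag{4}$$

*A potential.* The term $\nu_U$ is large when the agents in $U$ can nearly reconstruct another agent's history. We handle this by shifting weight to a larger set. Put $K=m^{2/3}$, $\alpha=m^{-1/3}$, and

$$Z_U(t)=L_U(t)-K|U|-\sum_{s\le t}\big(H_U(p^s)-\bar H_U\big),\qquad \Phi(t)=-\frac1\alpha\log\sum_{U\ni i}e^{-\alpha Z_U(t)}.$$

Let $\varphi_U$ be the probability weights proportional to $e^{-\alpha Z_U(t)}$. The increments $\Delta Z_U$ lie in $[-B,2B]$. Hoeffding's lemma thus gives $\Delta\Phi\ge\sum_U\varphi_U\Delta Z_U-2\alpha B^2$. By (4) and the noise condition,

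$$E\Delta\Phi\ge\bar H_i-e^B\Big(n\zeta+\sum_UE[\varphi_U\nu_U]\Big)-2\alpha B^2. \tag{5}$$

Fix $j\notin U$ and let $X=\nu_{U,j}/P_g(h_j^t|h_U^t)$. Summing over $h_j^t$ shows that $EX\le V$, where $V$ is the largest size of a Hamming ball of radius $D$. For $t\le m$, this is polynomial in $m$. There are two cases.

- If $L_{U\cup\{j\}}-L_U>K/2$, then $P_g(h_j^t|h_U^t)<e^{-K/2}$, so $\nu_{U,j}\le Xe^{-K/2}$.
- Otherwise $\varphi_U\le\varphi_U/\varphi_{U\cup\{j\}}\le e^{\alpha(2B_0-K/2)}$.

Hence $E[\varphi_U\nu_{U,j}]\le Ve^{-K/2}+e^{\alpha(2B_0-K/2)}$. This tends to zero as $m\to\infty$, uniformly in $t\le m$.

Now sum (5), using $\Phi(0)\ge-nK-n/\alpha$ and $\Phi(m)\le L_i(m)+B_0$. The result is

$$EL_i(m)\ge m\big(\bar H_i-ne^B\zeta-o(1)\big).$$

*Conclusion.* We have $L_i(m)=-\sum_{t\le m}\log O_i(\omega_i^t|a_i^t,\mu_i^t)$, where $\mu_i^t$ is computed under $P_g$. Also $E[-\log O_i(\omega_i^t|a_i^t,p^t_{-i})]=H_i(p^t)$. Therefore

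$$\sum_{t\le m}Ed_i(\mu_i^t,p^t_{-i})=\sum_{t\le m}H_i(p^t)-EL_i(m)\le m\big(ne^B\zeta+o(1)\big).$$

Sum over $i$ and apply (1). For small $\zeta$ and large $m$, inequality (3) holds on average over $g$. It therefore holds on a set of positive probability, whereas endpoints have probability zero. □

### 3.3 Beliefs That Make This Play Optimal

We refer to the other agents, as they behave under $i$'s prior, as $i$'s *imagined agents*.

**Definition 2 (Template).** *An $\epsilon$-template of length $m$ consists of product profiles $p^1,\dots,p^m$ and, for each $i$, a deterministic $m$-period strategy $f_i$ and an $m$-period strategy for each of $i$'s imagined agents. We require that (3) hold under $f$, and that the forecast $\beta_i(h)$ be fully mixed and within $\epsilon$ of $p^t_{-i}$ at every history $h$ of length $t-1<m$. A game fits the template if $f_i(h)$ is the unique best reply to $\beta_i(h)$ for all $i$ and $h$.*

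The games that fit a given template form an open set. Restarting a template every $m$ periods gives a longer template that the same games fit.

**Proposition 2 (Templates Exist).** *For every $\epsilon>0$, every regular $R\in\mathcal E$ fits some $\epsilon$-template.*

*Proof.* Take $m$, $g$ and $f$ from Proposition 1, and fix $i$. For each $t$, choose affine functions $x\mapsto u_a+xu'_a$, indexed by $a\in\operatorname{supp}p_i^t$, such that each is the strict maximum on the interior of its own interval.

By surjectivity there are tangent vectors $y^t=(y_j^t)_{j\ne i}$ and $z^t=(z_j^t)_{j\ne i}$ along which the derivatives of $R_i(a,\cdot)$ at $q^t$ are $u_a$ and $u'_a$, respectively, up to constants independent of $a$. In period $t$, let imagined agent $j$ play

$$q_j^t+\eta\,(y_j^t+\hat\xi_jz_j^t),\qquad\text{where}\quad\hat\xi_j=\sum_{(b^1,\dots,b^{t-1})\in A^{t-1}}g_i^t(b^1,\dots,b^{t-1})\prod_{s<t}\chi_j^{b^s}(a_j^s,\omega_j^s).$$

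This depends only on $j$'s history. For small $\eta>0$ it is a fully mixed action, since there are finitely many histories.

Suppose first that $\eta=0$. Given $i$'s history $h$ and the past action profiles, $j$'s observations are independent with laws $O_j(\cdot|a^s)$. So (2) gives $E[\hat\xi_j|h]=\xi_i(h)$. The posterior is smooth in $\eta$. Consequently, for $a\in\operatorname{supp}p_i^t$,

$$R_i(a,\beta_i(h))=C(h,\eta)+\eta\big(u_a+\xi_i(h)u'_a\big)+O(\eta^2),$$

where $C$ does not depend on $a$. All other actions are strictly worse at $q^t$. For small $\eta$, the unique best reply is thus $f_i(h)$, and $\|\beta_i(h)-q^t\|\le\epsilon/2$. □

### 3.4 Priors That Do Not Depend on the Rewards

Let $\operatorname{gap}(p)=\sum_i\big(\max_aR_i(a,p_{-i})-R_i(p)\big)$. Define

$$\bar e^t=\min_p\Big\{\operatorname{gap}(p)+\sum_i\big(\|\beta_i^t-p_{-i}\|+\|\mu_i^t-p_{-i}\|\big)\Big\}\le4n,$$

where the minimum is over all product profiles. For fixed $R$ and any $\eta>0$, compactness gives a constant $C$ with $e^t\le\eta+C\bar e^t$. It therefore suffices to control $\bar e^t$.

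If $R$ fits an $\epsilon$-template, then

$$\frac1m\sum_{t\le m}\operatorname{gap}(p^t)\le2n\epsilon. \tag{6}$$

Indeed, every action that $i$ plays in period $t$ loses at most $\epsilon$ against $p_{-i}^t$. The law of that action is within $E\|\mu_j^t-p^t_{-j}\|$ of $p_i^t$ for any $j\ne i$, and (3) applies.

By *myopic play* we mean play in which every agent always chooses a best reply to its forecast.

**Proposition 3 (Finite Horizon).** *For every $\epsilon_0>0$ there are $T$ and $T$-period priors with the following property. For all $R\in\mathcal E$ outside a set of measure less than $\epsilon_0$, every forecast has a unique best reply, and myopic play satisfies $\frac1T\sum_{t\le T}E\bar e^t<\epsilon_0$.*

The priors first induce the agents to reveal enough best replies to select a template. The difficulty is that a template's forecasts are slightly wrong, so prolonged play could move the posterior to another template. To prevent this, each agent is periodically induced to spell out the selection with its own actions, and it believes that the others are listening.

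*Proof.* Ties at finitely many forecasts occur only on a null set of games, which we discard throughout.

**Step 1: Constants and the sweep.** For $j\ne i$, the function $\chi_j^{a_i}=\sum_{a_{-i}}\chi_j^{(a_i,a_{-i})}$ is an unbiased estimator of the indicator that $i$ played $a_i$. Let $\bar\chi$ bound all these functions in absolute value. Put $c=1/(64\bar\chi^2)$ and $\theta=cO_*/n$.

Choose product profiles $r^1,\dots,r^J$ that include every pure profile and satisfy $\sum_j\|r_j^s-r_j^{s+1}\|\le\theta$. The numbers $c,\theta,J$ depend only on the observation functions.

Mix every $r_j^s$ with the uniform distribution, using a common small weight, and keep the same notation. Call $i$ *responsive* if its best reply to $r^s_{-i}$ varies with $s$. Choose the weight so small that, outside a set of games of measure less than $\epsilon_0/4$, every unresponsive agent has a strictly dominant action. This is possible because a strict best reply to a pure profile remains one nearby.

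Let $\epsilon>0$ be small, and put $\Gamma=\lceil\epsilon^{-1/2}\rceil$. We require $2\epsilon\Gamma/O_*\le c/2$.

**Step 2: Tables and words.** By Proposition 2 and the Lindelöf property, finitely many $\epsilon$-templates cover $\mathcal E$ up to measure less than $\epsilon_0/4$. We may give them a common length $m$.

For each $i$, list fully mixed *probes* $x_i^1,\dots,x_i^F\in\Delta(A_{-i})$ that include every $r^s_{-i}$ and all of $i$'s forecasts in these templates. A *table* is an element $\ell\in\Lambda=A^F$, read as a list of replies to the probes. The *true table* $\ell^*$ lists the best replies under $R$. Let $\tau(\ell)$ be the first template whose strategies agree with $\ell$, or the first template if none does. A covered game fits $\tau(\ell^*)$.

Let $M$ be a large multiple of $m2^{|\Lambda|}$. Assign a function $\operatorname{bit}_t:\Lambda\to\{0,1\}$ to each $t\le M$, using every such function equally often.

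Let $s_i(\ell)$ be the first $s$, if there is one, for which $\ell$ lists different replies of $i$ to $r^s_{-i}$ and $r^{s+1}_{-i}$. For $s\le J$ and $t\le M$, define

$$\sigma_i(\ell;s,t)=\begin{cases}s+\operatorname{bit}_t(\ell)&\text{if }s=s_i(\ell),\\ s&\text{otherwise.}\end{cases}$$

The *word* $w_i(\ell)\in A_i^{JM}$ has in position $(s,t)$ the reply that $\ell$ lists for $r_{-i}^{\sigma_i(\ell;s,t)}$.

For $\ell\ne\ell'$, the two words either are the same constant word or differ in at least $M/2$ positions. To see this, suppose that $s_i(\ell)$ exists. In that segment, $w_i(\ell)$ is an injective function of $\operatorname{bit}_t(\ell)$, while $w_i(\ell')$ is a function of $\operatorname{bit}_t(\ell')$. These bits are independent and uniform as $t$ varies. The case in which $s_i(\ell')$ exists is symmetric, and if neither exists then both words are constant.

**Step 3: The priors.** Time consists of a probe phase followed by $Y$ rounds. Each round is an announcement followed by a play phase. Agent $i$'s imagined agents behave as follows.

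- *Probe phase.* There are $F$ segments of length $CM$, where $C$ is an integer chosen below. In each period of segment $k$, the imagined agents jointly draw their actions afresh from $x_i^k$. Each then forms a table by the rule in Step 4.
- *Announcement.* There are $J$ segments of length $M$. In position $(s,t)$, an imagined agent $j$ holding table $\ell$ plays $r_j^{\sigma_i(\ell;s,t)}$. At the end it gives each table $\ell'$ the score $\sum_{s,t}\chi_j^{w_i(\ell')_{s,t}}$, evaluated on its own actions and observations in those positions. It replaces its table by a uniform draw from those with the highest score.
- *Play phase.* This lasts $\Gamma M$ periods. An imagined agent holding $\ell$ follows its strategy in $\tau(\ell)$, restarting every $m$ periods.

Fixing all random draws in advance represents this as a distribution over strategy profiles. It does not depend on $R$.

Fix a game outside the exceptional sets. In *ideal play*, the real agents play $\ell^*(k)$ throughout probe segment $k$, their words $w_i(\ell^*)$ in announcements, and the strategies $f_i$ of $\tau(\ell^*)$ in play phases. We analyze ideal play as $M\to\infty$, with all other parameters fixed. Let $\Theta_i$ be $i$'s posterior odds that at least one imagined agent currently holds a table other than $\ell^*$.

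**Step 4: The probe phase.** Suppose that the real profile in a segment is $a$ and that $i$'s probe is $x$. Draw $i$'s observations from their true law, and then draw the imagined agents' data from $i$'s posterior. The periods are independent, and the imagined action $b\in A_{-i}$ has law

$$\psi^a(b)=x(b)\sum_\omega\frac{O_i(\omega|a)\,O_i(\omega|a_i,b)}{O_i(\omega|a_i,x)}.$$

For fixed $a_i$, the sum is an entry of a Gram matrix, which is invertible by (S2). So the vectors $\mathbf 1_{a_i}\otimes\psi^a\in\Delta(A)$ are distinct for distinct $a$.

By (2), this vector is the mean of $(\chi_j^{a'})_{a'\in A}$ in the experiment just described. Imagined agent $j$ averages these estimators over the segment, and enters in its table the profile $a$ whose vector is nearest.

By Hoeffding's inequality, we can choose $C$, independently of $R$ and $M$, so that the expected posterior probability of any wrong table is $O(e^{-3cM})$. By Markov's inequality, the phase ends with $\Theta_i\le e^{-2cM}$ with probability tending to one.

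**Step 5: Announcements.** Compare any assignment of tables to the imagined agents with the assignment in which all hold $\ell^*$. Their action distributions differ in at most $n$ segments, and by at most $\theta$ in each period. So, whatever $i$ observes, $\Theta_i$ grows before the redraw by a factor of at most

$$(1+\theta/O_*)^{nM}\le e^{cM}.$$

For the redraw, condition on $i$'s history, the old tables, and all actions in the announcement. Agent $j$'s observations in the announcement are then independent with their usual laws.

Suppose that $w_i(\ell')$ differs from $w_i(\ell^*)$ in $d\ge M/2$ positions. The score of $\ell^*$ minus that of $\ell'$ is a sum of $d$ independent terms, each with mean $1$ and absolute value at most $2\bar\chi$. It is nonpositive with probability at most $e^{-d/(8\bar\chi^2)}\le e^{-4cM}$.

Hence, with posterior probability at least $1-n|\Lambda|e^{-4cM}$, every imagined agent draws among exactly the tables whose word is $w_i(\ell^*)$. For large $M$, two facts follow after the redraw.

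- If $i$ is responsive, then $\Theta_i\le e^{-3cM}$.
- For every $i$, the posterior probability that all imagined agents hold $\ell^*$ is at least $|\Lambda|^{-n}/2$.

**Step 6: Play phases.** Under ideal play, $i$'s histories in successive $m$-period blocks are independent with a common law $P$. Let $P_u$ be the subjective law of one block when $i$ plays $f_i$ and the imagined agents hold the assignment of tables $u$. Write $P_*$ for this law when all hold $\ell^*$. By (1), (3) and the chain rule,

$$E_P\log\frac{P_u}{P_*}\le\operatorname{KL}(P\|P_*)\le\frac{2\epsilon m}{O_*}. \tag{7}$$

Over the $\Gamma M/m$ blocks of a phase, the total drift is at most $cM/2$. There are finitely many assignments, and one-period increments are bounded. By the strong law of large numbers, with probability tending to one, $\Theta_i$ stays below $e^{cM}$ times its initial value throughout the phase.

**Step 7: Ideal play is myopic play.** Steps 4–6 show that, with probability tending to one, every responsive agent has $\Theta_i\le e^{-cM}$ at all times after the probe phase.

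If all imagined agents hold $\ell^*$, then $i$'s forecast is a probe to which the ideal action is the unique best reply. The actual forecast is within $2e^{-cM}$ of that probe. So for large $M$ the ideal action is still the unique best reply. During the probe phase the forecast equals the probe exactly. Unresponsive agents play their dominant actions in both kinds of play.

The laws of ideal and myopic play are therefore at total variation distance $o(1)$.

**Step 8: The error.** In a play phase of ideal play, the true forecasts are those of the template. By Step 5, the subjective probability of $i$'s history in the phase is at least $|\Lambda|^{-n}/2$ times its probability under independent copies of $P_*$. With (7), this gives

$$\sum_{t\text{ in the phase}}Ed_i(\mu_i^t,\beta_i^t)\le\frac{2\epsilon\Gamma M}{O_*}+\log(2|\Lambda|^n).$$

By (1), (3) and (6), the average of $E\bar e^t$ over the phase is $O(\sqrt\epsilon)+o(1)$.

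Announcements occupy a fraction at most $J/\Gamma=O(\sqrt\epsilon)$ of the time. Choose $Y$ so that the probe phase occupies a fraction at most $\epsilon$. The overall average is then $O(\sqrt\epsilon)+o(1)$, where the constant in $O(\sqrt\epsilon)$ depends only on the observation functions.

This bound transfers to myopic play. The forecast $\beta_i^t$ is the same function of the history in both cases. For two laws $P,P'$ of play, the true forecasts satisfy $E_P\|\mu_i^t-\mu_i'^t\|\le2\|P-P'\|$.

Fix $\epsilon$ at the outset so that the $O(\sqrt\epsilon)$ term is below $\epsilon_0/2$. For each game under consideration, the required bound holds for all large $M$. Choose $M$ so that it fails only on a further set of measure less than $\epsilon_0/4$. □

### 3.5 Patient Agents and the Infinite Horizon

*Proof of Theorem 1.* Apply Proposition 3 with $\epsilon_0=2^{-k}$ to obtain priors with horizon $T_k$. Choose $\Delta_k>0$ so that, outside a further set of games of measure $2^{-k}$, the best reply to each of their forecasts beats every other action by more than $\Delta_k$. Choose increasing integers $W_k$ with

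$$(1-1/k)^{W_k}\,T_k<\Delta_k.$$

An *epoch of type $k$* interleaves $W_k$ copies of this construction in round-robin order. In each copy, the imagined agents use fresh randomness and only the actions and observations of that copy. The infinite-horizon priors run epochs of types $1,2,\dots$ in order. Each type is repeated finitely many times, but often enough that the $l$-th epoch has length at most $l^{1/4}$ from type 2 onward.

By the Borel–Cantelli lemma, almost every $R\in\mathcal E$ avoids the exceptional sets for all large $k$. Fix such an $R$ and any discount factors. For large $k$ we have $\gamma_i\le1-1/k$ for all $i$.

Under the prior, an action in one copy affects neither the behavior in other copies nor the information about them. The agent's problem is thus a sum of independent problems, one for each copy. An action changes the later discounted rewards in its own copy by at most $\gamma_i^{W_k}T_k<\Delta_k$. So in all sufficiently late epochs, the only optimal action at any history is the best reply to the current forecast.

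From then on, the copies are also independent under the true strategies, and each is played as in Proposition 3. The total errors $\sum\bar e^t$ of different epochs are independent. In an epoch of type $k$, the total error has mean at most $2^{-k}$ times the epoch's length, and it is at most $4nl^{1/4}$ in the $l$-th epoch. Kolmogorov's strong law gives $\frac1T\sum_{t\le T}\bar e^t\to0$ almost surely. □

The agents also approach equilibrium of the dynamic game.

**Corollary 1.** *In the situation of Theorem 1, the following quantities almost surely tend to zero in time average for every agent:*

1. *for each fixed $S$, the distance between its subjective and true distributions of its next $S$ observations;*
2. *the expected discounted gain available by changing its continuation strategy against the others' true strategies.*

*Proof.* For large $t$, the periods $t,\dots,t+S-1$ belong to different copies. Their forecasts and true forecasts are therefore determined by $h_i^{t-1}$. Whatever $i$ does, the others' actions in these periods are conditionally independent, with laws $\beta_i^s$ subjectively and $\mu_i^s$ in truth.

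Put $\Sigma=\sum_{s=t}^{t+S-1}\|\beta_i^s-\mu_i^s\|$. The first quantity is at most $\Sigma$. Since $i$ plays best replies to the $\beta_i^s$, the second is at most $\Sigma+\gamma_i^S/(1-\gamma_i)$. Take time averages, and then let $S\to\infty$. □

**Remark (Computability).** If the observation probabilities are rational, the priors can be taken to be computable. A $T$-period prior is a distribution on a finite set. For a given game, the conclusion of Proposition 3 survives small perturbations of the priors. By Fatou's lemma, rational priors therefore suffice.

For rational priors, the games satisfying that conclusion form an effectively open set. So does the complement of $\mathcal E$, because $\mathcal E$ is the projection of an effectively compact set. We can thus search until the union of these two open sets has measure greater than $1-\epsilon_0$. Suitable $\Delta_k$ and $W_k$ can then be computed from the finite list of forecasts.

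## 4. Limitations

We now show that the noise condition cannot be weakened.

**Theorem 2 (Necessity).** *Assume (S1)–(S3).*

1. *If $R$ is regular and $R\notin\mathcal E$, then under any priors and any deterministic strategies, the agents learn equilibrium with probability zero.*
2. *Fix any priors and any discount factors below $1/2$. For almost every $R$, each agent has a unique best response, and it is deterministic. Hence, for almost every $R\notin\mathcal E$, best responses learn equilibrium with probability zero.*

*Proof.* For part 1, note that $p\mapsto p_{-i}$ is injective on $NE(R)$. Otherwise the segment between two equilibria would consist of equilibria. Let $p_{(i)}^t$ be an equilibrium $p$ minimizing $\|\mu_i^t-p_{-i}\|$, selected as a function of $h_i^{t-1}$.

On any play along which the agents learn, the $p_{(i)}^t$ agree outside a set of periods of density zero. Also $\|\mu_i^t-(p_{(i)}^t)_{-i}\|\to0$ in time average. Pass to a subsequence of horizons along which the empirical distribution of $(p_{(1)}^t,a^t,\omega^t)$ converges to some $\nu$.

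Apply the strong law for bounded martingale differences, first in the joint filtration and then in the filtration of each agent. Outside a null set of plays, this gives

$$\nu(p,a,\omega)=\nu(p,a)\,O_N(\omega|a),\qquad \nu(p,a_i,\omega_i)=\nu(p,a_i)\,O_i(\omega_i|a_i,p_{-i}).$$

By (S2), it follows that $\nu(a_{-i}|p,a_i)=p_{-i}(a_{-i})$. Using this for two different agents gives $\nu(p,a,\omega)=\lambda(p)p(a)O_N(\omega|a)$ for some distribution $\lambda$ on $NE(R)$.

Fix $i\in U$ and let $P$ be the true law of play. Because the strategies are deterministic, $a_U^t$ is a function of $h_U^{t-1}$. So

$$\frac{\prod_{t\le T}O_U\big(\omega_U^t\mid a_U^t,(p_{(i)}^t)_{-U}\big)}{P(h_U^T)}$$

is a nonnegative martingale, and is almost surely bounded. Determinism also gives

$$P(h_U^T)\le P(h_i^T)=\prod_{t\le T}O_i(\omega_i^t|a_i^t,\mu_i^t).$$

Combine these two facts, take logarithms, divide by $T$, and pass to the limit along the subsequence. We obtain $\sum_p\lambda(p)H_U(p)\ge\sum_p\lambda(p)H_i(p)$. This holds for all $i\in U\subseteq N$, contradicting $R\notin\mathcal E$.

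For part 2, fix a history $h$ and actions $a\ne a'$ of agent $i$. Adding $x>0$ to every entry of $R_i(a,\cdot)$ raises $Q_i(h,a)$ by at least $x$. It raises $Q_i(h,a')$ by at most $x\gamma_i/(1-\gamma_i)<x$. So each line in this direction contains at most one tie. Fubini's theorem and a union over countably many histories complete the proof. □

Deterministic best responses always exist. Thus, for all discount factors, $\mathcal E$ is up to a null set the largest set of games on which priors can guarantee that best responses learn equilibrium.

In the simplest games, the same threshold governs prediction alone.

**Corollary 2.** *Assume (S1)–(S3), with two agents, two actions each and $\gamma_1=\gamma_2=0$. Fix any priors. For almost every $R\notin\mathcal E$, under best responses the event that $\sum_i\|\beta_i^t-\mu_i^t\|\to0$ in time average has probability zero.*

*Proof.* Such a game has no pure equilibrium, so its only correlated equilibrium is a fully mixed Nash equilibrium $p$. On the stated event, take any limit point of the empirical distribution of $(\mu_1^t,\mu_2^t,a^t)$. The martingale argument above shows that, in the limit distribution, $a_{-i}$ has law $\mu_i$ given $(\mu_i,a_i)$. Moreover, $a_i$ is a best reply to $\mu_i$.

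The action marginal is thus a correlated equilibrium, and so equals $p$. Each constant action of $i$ then earns $E\max_aR_i(a,\mu_i)$. Hence both actions are best replies almost surely, which forces $\mu_i=p_{-i}$. The agents therefore learn equilibrium on this event, and Theorem 2 applies. □

Finally, the learning in Theorem 1 cannot in general be derived from truth compatibility. Consider $2\times2$ games without a pure equilibrium, and fix $R_1$ and agent 1's strategy. If the agents learn, then agent 1's limiting action frequency is its equilibrium mixture, which is determined by $R_2$. Its subjective law gives positive probability to only countably many such frequencies. For almost every $R_2$ under which they learn, the true law is therefore singular with respect to the subjective one.

## 5. Discussion

In repeated games satisfying (S1)–(S3), the possibility of guaranteeing equilibrium among exact optimizers is decided by a comparison of entropies. Accurate observations leave the agents too little private randomness to sustain mixed play. Sufficiently noisy observations supply it, and one profile of priors then makes its use strictly optimal in almost every game. In this setting, partial observability can remove the difficulty that [2] and [3] describe.

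Several restrictions remain. Convergence is in time average, and we give no rate. The priors share a calendar and a list of templates, and we do not show that they can give positive mass to every computable model, as the natural priors of [2] do. For discount factors of at least $1/2$, Theorem 2 does not exclude learning by particular best responses that randomize at ties. Finally, we have treated one physical state. A persistent hidden state both supplies entropy and correlates the observations, and the corresponding threshold is open.
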